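# Coarse abstractions can make zone graphs exponentially larger

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbreteau and Srivathsan detect Zeno and non-Zeno runs of a diagonal-free timed automaton in time polynomial in its abstract zone graph, provided that the abstraction is not too coarse. Coarseness is expected to be repaid by a smaller graph. We show that this can fail as badly as counting allows. We construct automata with clock set $X$ and largest constant $W$ whose exact zone graph has one node per state, while the four standard extrapolations produce $W^{\Omega(|X|^2)}$ pairwise incomparable zones in one state. The same gap separates each of the four from every coarser one among them. We then give a convex extrapolation whose graph is the smallest among all abstractions contained in the LU-simulation closure. On this graph, their weakening of the lower bounds still makes non-Zenoness polynomial. Their weakening of the upper bounds leaves Zenoness NP-complete, and a slightly stronger one makes it polynomial.

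## Introduction

Timed automata [1] are usually analysed through a graph whose nodes pair a state with a *zone*, a convex set of clock valuations. This graph can be infinite, so each computed zone is enlarged by an *extrapolation*. The four standard extrapolations [3] are $\mathsf{Extra}_M$, $\mathsf{Extra}^+_M$, $\mathsf{Extra}_{LU}$ and $\mathsf{Extra}^+_{LU}$. The first is the finest and the last is the coarsest.

Herbreteau and Srivathsan [7] asked how hard it is to decide, given the automaton and its extrapolated graph, whether there is a Zeno run, or a non-Zeno run. Both problems are polynomial for the $M$-extrapolations and NP-complete for the $LU$-extrapolations. They also proposed weakened $LU$-extrapolations, meant to stay coarse while keeping the problems polynomial. Their reason for staying coarse is the principle that a coarser abstraction has a smaller graph [7, Section 1.3].

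The algorithms of [7] are measured against the size of the graph. In this paper we ask how much can be gained by running them on a better graph, and we answer in three steps.

First, the principle is false. For all $n\ge1$ and $k\ge2$ we build an automaton with $4n+2$ clocks, $O(n^2k)$ states and constants $O(n^5k)$. Its exact zone graph has one node per state. Its extrapolated graphs are trees with $k^{n^2}$ leaves, in which inclusion tests between zones prune nothing. For $k\ge n$, this is the largest possible number of zones, up to a constant factor in the exponent. By changing the bounds of a single clock, we can confine the blow-up to any nonempty set of standard extrapolations that is closed under coarsening. For instance, $\mathsf{Extra}^+_{LU}$ can be the only one that blows up.

Second, the loss can be avoided. We show that among all zones with the same closure under LU-simulation there is a greatest one, and we compute it. This gives a convex extrapolation $\mathsf{Extra}^*_{LU}$. Its graph is a quotient of the graph of every abstraction contained in that closure, including the exact graph.

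Third, we determine the complexity of the two Zeno-related problems on this graph. It is isomorphic to the graph of the non-convex abstraction $\mathfrak a_{\preccurlyeq LU}$, so this also treats a case that [7] leaves for future work.

### Related work

Extrapolation goes back to [6], and the operators studied here are from [3, 4]. Bouyer [4] showed that dropping large constants can lose implied constraints, which is unsound in the presence of diagonal guards. Our example uses a loss of this kind in a setting where it is sound.

Exponential gaps between zone graphs are known. In [8], adding a clock to an automaton turns a linear graph into an exponential one. In [9], smaller bounds give exponentially fewer nodes. In both cases the graph that retains more information is the larger one. We know of no earlier exponential gap in the opposite direction.

The abstraction $\mathfrak a_{\preccurlyeq LU}$ was defined in [3]. Herbreteau, Srivathsan and Walukiewicz [10] proved that, on time-elapsed zones, it is the coarsest abstraction that is sound for all automata with given bounds. They also gave an inclusion test that inspects two clocks at a time. Our Lemma 3.1 is a pointwise form of their criterion, and we obtain $\mathsf{Extra}^*_{LU}$ by reading it as a rule for deleting constraints. The general idea of deleting irrelevant constraints also appears in [12]. The survey [5] presents non-convexity as an obstacle to using LU-simulation through extrapolation. Theorem 3.4 removes this obstacle for graphs whose nodes are identified by equality.

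### Organization of the paper

Section 1 fixes the definitions. Section 2 gives the construction and the lower bound. Section 3 introduces $\mathsf{Extra}^*_{LU}$, and Section 4 studies the Zeno-related problems on its graph. Section 5 discusses the robustness of the example.

## 1. Zone graphs and Zeno-related problems

### 1.1. Timed automata

A timed automaton $\mathcal A$ has finitely many states, an initial state, a finite set $X$ of clocks, and finitely many transitions $(q,\gamma,R,q')$. The guard $\gamma$ is a conjunction of comparisons of single clocks with natural numbers, and $R\subseteq X$ is the set of clocks that are reset. A run starts with all clocks at $0$ and alternates delays and transitions. An infinite run is *Zeno* if the sum of its delays is finite, and *non-Zeno* otherwise.

### 1.2. Symbolic semantics

Let $x_0$ be an extra variable that is always $0$. A *zone* is a nonempty set of valuations in $\mathbb R_{\ge0}^X$ defined by constraints $z-z'\le c$ or $z-z'<c$, with $z,z'\in X\cup\{x_0\}$ and $c\in\mathbb Z$.

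For $z\ne z'$, the *entry* $(z,z')$ of a zone $Z$ is the tightest such constraint on $z-z'$ that holds in $Z$. Its constant is $c_Z(z,z')\in\mathbb Z\cup\{\infty\}$. The entries form the canonical difference bound matrix of $Z$. We write $\mathrm{low}_Z(z)$ for the infimum of $z$ over $Z$. Since clocks are nonnegative,

$$c_Z(z,z')\ge-\mathrm{low}_Z(z').\tag{1}$$

We use the standard view of a system of difference constraints as a weighted graph. The system is unsatisfiable exactly when some simple cycle is contradictory. Otherwise, its tightest consequences are given by shortest paths.

For a transition $t=(q,\gamma,R,q')$, let

$$\mathrm{Post}_t(Z)=\{[R]v+\delta : v\in Z,\ v\models\gamma,\ \delta\ge0\},$$

where $[R]v$ is $v$ with the clocks of $R$ set to $0$. Let $Z_0$ be the zone in which all clocks are equal.

An abstraction $\mathfrak a$ maps each zone to a superset. For a path $\pi$ of $\mathcal A$ from the initial state, define $Z^{\mathfrak a}_\pi$ by starting from $\mathfrak a(Z_0)$ and applying $\mathfrak a\circ\mathrm{Post}_t$ for each transition $t$ of $\pi$. The nonempty sets so obtained, each paired with the last state of its path, are the nodes of the graph $ZG^{\mathfrak a}(\mathcal A)$. The identity gives the *exact* zones $Z_\pi$ and the exact graph $ZG(\mathcal A)$.

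The zone $Z_\pi$ consists of the valuations reached by runs along $\pi$. It is contained in the zone computed with $\mathfrak a$, both before and after the last application of $\mathfrak a$.

### 1.3. Bounds and extrapolations

Let $L(z)$ and $U(z)$ be the largest constants in lower-bound and upper-bound guards on $z$, respectively, or $-\infty$ if there is none. Put $L(x_0)=U(x_0)=0$. The extrapolations of [3] modify each entry $(z,z')$ of $Z$ as follows.

- $\mathsf{Extra}_{LU}$ drops the entry if $c_Z(z,z')>L(z)$. Otherwise, if $c_Z(z,z')<-U(z')$, it replaces the entry by $z-z'<-U(z')$.
- $\mathsf{Extra}^+_{LU}$ drops an entry with $z\neq x_0$ if $c_Z(z,z')>L(z)$, or $\mathrm{low}_Z(z)>L(z)$, or $\mathrm{low}_Z(z')>U(z')$. It replaces the entry $(x_0,z')$ by $z'>U(z')$ if $\mathrm{low}_Z(z')>U(z')$.

Using $M=\max(L,U)$ for both bounds gives $\mathsf{Extra}_M$ and $\mathsf{Extra}^+_M$. We call the two operators with superscript $+$ the *plus* extrapolations and the other two *plain*. A constraint $z-z'\le c$ is *small* if $-U(z')\le c\le L(z)$.

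**Lemma 1.1.** *Let $Z$ be a zone and let $L,U$ be any bounds.*

- *(a) Every small constraint that holds in $Z$ holds in $\mathsf{Extra}_{LU}(Z)$.*
- *(b) If $c_Z(z,z')\le L(z)$, $\mathrm{low}_Z(z)\le L(z)$ and $\mathrm{low}_Z(z')\le U(z')$, then both operators keep the entry $(z,z')$.*
- *(c) If $\mathrm{low}_Z(z)\le\min(L(z),U(z))$ for all $z$, then $\mathsf{Extra}^+_{LU}(Z)=\mathsf{Extra}_{LU}(Z)$.*

*Proof.* In (a), the entry is either kept or replaced by $z-z'<-U(z')$, and both imply the constraint. Items (b) and (c) follow from the definitions and (1). ∎

### 1.4. Zenoness and non-Zenoness problems

The problems $\mathsf{ZP}^{\mathfrak a}$ and $\mathsf{NZP}^{\mathfrak a}$ take $\mathcal A$ and $ZG^{\mathfrak a}(\mathcal A)$ as input. They ask whether $\mathcal A$ has a Zeno run and a non-Zeno run, respectively.

An abstraction is *sound and complete* if the finite and infinite transition sequences of its graph are exactly those of the runs of $\mathcal A$. The four standard extrapolations have this property; see [3, 11] and [7, Section 1.5].

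## 2. Every standard extrapolation can blow up the zone graph

### Automaton $\mathcal A_{n,k}^{\alpha,\beta}$

Fix $n\ge1$ and $k\ge2$. The clocks are $x_1,\dots,x_n$, $y_1,\dots,y_{2n}$, $h_1,\dots,h_n$, $g$ and $b$. Put

$$K=2nk,\qquad m=n(K+2),\qquad B_j=m+jK,\qquad N_i=i\,(B_{n+1}+2K).$$

For $1\le j\le n$ and $1\le e\le k$, put

$$d_{2j-1}(e)=(2j-1)k-e,\qquad d_{2j}(e)=(2j-1)k+e.$$

For all $e_1,\dots,e_n$ we then have

$$0\le d_1(e_1)\le d_2(e_1)\le d_3(e_2)\le\dots\le d_{2n}(e_n)\le K.\tag{2}$$

The automaton begins with a *prologue* of $2n+1$ unguarded transitions. The first $2n$ reset $y_{2n},\dots,y_1$, one at a time in this order. The last one resets all the other clocks.

The prologue is followed by *rounds* $i=1,\dots,n$. Round $i$ starts with this sequence of transitions.

| Step | Guard | Reset |
|---|---|---|
| T1 | none | $x_i$ |
| T2 ($n$ transitions) | none | $h_n,\dots,h_1$, one at a time in this order |
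| T3 | $x_i=K$ | none |
| T4 | $x_i\le m$ | $b,g$ |
| T5 | $g=1$ | $g$ |
| T6 | $g=1$ | none |
| T7 | $g=1\wedge y_1\ge N_i+m+2$ | none |

The round continues with *blocks* $j=1,\dots,n$. Block $j$ consists of $k$ parallel branches with a common source and a common target. Branch $e$ has its own middle state and two transitions.

- The *choice* resets nothing and has the guard
$$h_j\le B_j\ \wedge\bigwedge_{l\in\{2j-1,\,2j\}}y_l\ge N_i+B_j+d_l(e).$$
- The *merge* has the guard $y_1\ge N_i+B_{j+1}$ and resets $h_1,\dots,h_j$.

There are $O(n^2k)$ states and transitions, and a longest path has $\ell=O(n^2)$ transitions. The largest constant so far is $H=N_n+B_{n+1}$. Put $W=(\ell+1)H=O(n^5k)$.

To fix the bounds, we add a loop on the last state. Its guard requires $x_i=m$ for all $i$, requires $\alpha\le b\le\beta$, and requires every other clock to equal $W$. Thus:

- $L(x_i)=U(x_i)=m$;
- $L(b)=\alpha$ and $U(b)=\beta$;
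- all other bounds are $W$.

No run takes this loop, because $g\le x_n$ in the last state and $m<W$. By soundness it occurs in none of the graphs. From now on, paths start at the initial state and do not use the loop.

The idea is as follows. At T7 we have $x_i\le m+2$, so from then on every run satisfies

$$y_l-x_i\ \ge\ y_1-x_i\ \ge\ N_i\qquad\text{for all }l.\tag{3}$$

Branch $e$ implies $y_l-x_i\ge N_i-K+d_l(e)$. This already follows from (3), so the exact zone does not record it. However, (3) is derived from $x_i-g\le m+1$, whose constant exceeds the bound of $x_i$. Extrapolation drops that entry, although it can be recovered from $x_i-b\le m$ and $b-g\le1$. The bounds of $b$ decide whether this recovery is possible. When it is not, (3) is lost and the weaker constraints become visible. They record all $n^2$ choices.

We use five pairs $(\alpha,\beta)$. To each we associate a set $S$ of extrapolations, named by their indices.

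| $(\alpha,\beta)$ | $S$ |
|---|---|
| $(0,0)$ | $M,\ M^+,\ LU,\ LU^+$ |
| $(0,1)$ | $M^+,\ LU,\ LU^+$ |
| $(1,1)$ | $M^+,\ LU^+$ |
| $(0,W)$ | $LU,\ LU^+$ |
| $(1,W)$ | $LU^+$ |

These are all the nonempty sets of standard extrapolations that are closed under coarsening.

In the rest of this section, $L$ and $U$ denote the bounds used by the extrapolation $\mathfrak a$ under discussion. For an $M$-extrapolation this means $L(b)=U(b)=\beta$. The table gives the following alternatives.

- If $\mathfrak a\in S$, then either $L(b)=0$, or $\mathfrak a$ is plus and $L(b)=1\le U(b)$.
- If $\mathfrak a\notin S$, then either $\mathfrak a$ is plain and $L(b),U(b)\ge1$, or $\mathfrak a$ is plus and $L(b)=U(b)=W$.

### The small graphs

**Lemma 2.1.** *Every path is followed by a run. Every zone $Z$ computed along a path, with or without extrapolation, satisfies $\mathrm{low}_Z(x_i)\le m$ for all $i$ and $\mathrm{low}_Z(z)\le W$ for all $z$.*

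*Proof.* Define the *fast run* along the path. It resets all the $y_l$ at time $0$ and takes the last transition of the prologue at time $H$. In each round it waits $K$ after T1, waits $1$ after T4 and $1$ after T5, and waits nowhere else.

All guards on the $y_l$ hold because $y_l\ge H$. At T3 and T4 we have $x_i=K\le m$. At T5, T6 and T7 we have $g=1$. At choice $j$ we have $h_j=2\le B_j$.

The rounds take $n(K+2)=m$ time units in total. So immediately after each transition, every $x_i$ is at most $m$ and every clock is at most $H+m\le W$. These valuations belong to the computed zones. ∎

**Lemma 2.2.** *The exact zone graph has exactly one node per state.*

*Proof.* By Lemma 2.1, every state has a node. By induction along the automaton, it suffices to fix a path to block $j$ of round $i$ and show that all branches lead to the same zone. So take a run that ends with branch $e$. We change it into a run that ends with any given branch $e'$ and reaches the same valuation.

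Let $s$ be the time of T1 in round $i$, so that T3 occurs at $s+K$. Let $\sigma\le\sigma'$ be the times of the choice and the merge of block $j$. The guard $h_j\le B_j$ gives $\sigma\le s+K+B_j$. We make two changes.

- Postpone the resets of $h_j,\dots,h_1$ in T2 to time $s+K$.
- Postpone the choice to time $\sigma^*=\min(\sigma',\,s+K+B_j)$.

The order of the transitions is respected. The guards of earlier blocks still hold, because the $h$-clocks have not increased. At time $\sigma^*$ we have $h_j\le B_j$.

We also have $y_1\ge N_i+B_j+K$ at time $\sigma^*$. If $\sigma^*=\sigma'$, this is the guard of the merge. Otherwise $x_i=K+B_j$, and it follows from (3). Since $y_l\ge y_1$ and $d_l(e')\le K$, the choice of branch $e'$ is enabled.

Finally, the merge resets $h_1,\dots,h_j$ at the unchanged time $\sigma'$. So the valuation reached is unchanged. ∎

**Lemma 2.3.** *If $\mathfrak a\notin S$, then $\mathfrak a(Z)=Z$ for every exact zone $Z=Z_\pi$.*

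*Proof.* By Lemmas 2.1 and 1.1(c), we may assume that $\mathfrak a$ is plain, with $L(b),U(b)\ge1$. All guards are non-strict, and hence so are all finite entries of $Z$. By Lemma 1.1(a), it suffices to derive each finite entry from small constraints that hold in $Z$.

*Reduction to the entries $(x_i,z)$.* In $Z$, the difference $b-g$ is constantly $0$ or constantly $1$. This equality is a pair of small constraints. Given it, every other entry involving $b$ follows from the corresponding entry involving $g$. So we only consider entries that do not involve $b$.

The start time, the times of the transitions of $\pi$ and the current time are at most $\ell+2$ variables. They are related by difference constraints with constants in $[-H,H]$. Each difference of clocks is a difference of two of these variables. By the shortest-path description, every finite entry has a constant at most $W$.

Moreover, $c_Z(z,z')\ge-U(z')$ by (1) and Lemma 2.1, and $c_Z(x_0,z')\le0$. So the only finite entries that may not be small are the entries $(x_i,z)$, with $i\ge1$, for which

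$$m<c_Z(x_i,z)<\infty.$$

Here $z\ne x_0$, because $Z$ is closed under delays. Since the constant is positive, the last reset of $z$ comes after that of $x_i$.

*The remaining entries.* Every clock that is bounded from above in a round is reset earlier in that round. So an arbitrary delay can be inserted into a run before any transition of the prologue and before any T1. As $c_Z(x_i,z)$ is finite, it follows that $x_i$ was last reset by T1 of round $i$, and that $z$ was last reset in the same round. We distinguish cases according to that reset of $z$.

- *T2.* The constant is at most $K$ if $\pi$ has crossed T3, and infinite otherwise. So this case does not occur.
- *T4.* The constant is at most $m$, so this case does not occur either.
- *T5.* Then $z=g$, and $Z$ satisfies the small constraints $x_i-b\le m$ and $b-g\le1$. They imply the entry, whose constant is at least $m+1$.
- *Merge $j$.* Later merges of the round would reset $z$ again, so $\pi$ contains none of them. If $\pi$ does not contain a choice $j+1$ of this round, an arbitrary delay can be inserted before merge $j$, and the constant is infinite. Hence $\pi$ ends with choice $j+1$. Then $Z$ satisfies the small constraints $x_i-h_{j+1}\le K$ and $h_{j+1}-z\le B_{j+1}$. Modify the fast run so that it waits before merge $j$ until $h_{j+1}=B_{j+1}$. This run shows that $c_Z(x_i,z)\ge K+B_{j+1}$. So the two small constraints imply the entry. ∎

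### The large graphs

**Lemma 2.4.** *Let $\mathfrak a\in S$. Suppose that $\pi$ contains the choice of branch $e$ in block $j$ of round $i$. Then, for $l\in\{2j-1,2j\}$,*

$$\min\{v(y_l)-v(x_i): v\in Z^{\mathfrak a}_\pi\}=N_i-K+d_l(e).$$

*Proof.* We first show that every valuation of the zone satisfies the bound.

The guard of T3 gives $x_i-h_j\le K$. Neither clock is reset between T3 and choice $j$. Since $K\le m=L(x_i)$, Lemmas 2.1 and 1.1(b) show that this constraint survives every extrapolation until then. Together with the guard of the choice, it gives

$$x_i-y_l\le-(N_i-K+d_l(e))\le0.$$

These two clocks are never reset again. By the same lemmas, this constraint survives to the end of $\pi$.

It remains to show that the bound is attained. Extend $\pi$ to the last state in any way. Let $e_1,\dots,e_n$ be the branches taken in round $i$, and write $d_l=d_l(e_{\lceil l/2\rceil})$ for $1\le l\le 2n$. We build two runs and combine them.

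*The first run.* The run $\rho$ resets $y_l$ at time $K-d_l$, which is possible by (2). It ends the prologue at time $K$. It starts round $r$ at time $T_r$, where

$$T_i=N_i+K,\qquad T_r=N_r+2K\quad(r\ne i).$$

Within round $r$, it takes the transitions at the following times after $T_r$.

| T1, T2 | T3 | T4 | T5 | T6, T7 | choice $j'$ | merge $j'$ |
|---|---|---|---|---|---|---|
| $0$ | $K$ | $m$ | $m+1$ | $m+2$ | $B_{j'}$ | $B_{j'+1}$ |

These times are nondecreasing, and round $r$ ends no later than $N_r+2K+B_{n+1}=N_{r+1}$. The guards on $x_r$, $g$ and the $h$-clocks hold by inspection. At time $T_i$ we have $y_l=N_i+d_l$. At time $T_r$ with $r\neq i$ we have $y_l\ge N_r+K$. So the guards on the $y_l$ hold too.

Let $v$ be the valuation of $\rho$ just after T6 of round $i$, at time $\tau=T_i+m+2$.

*The second run.* This run agrees with $\rho$ before round $i$. It takes T1 at time $N_i$, and takes T2 and T3 at time $N_i+K$. It takes T4, T5 and T6 at times $N_i+m$, $N_i+m+1$ and $N_i+m+2$. It then waits until $\tau$. Its valuation $w$ is obtained from $v$ by adding $K$ to $x_i$, $b$ and $g$.

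*Combining them.* Let $Z$ be the zone computed with $\mathfrak a$ after T6 of round $i$, just before it is extrapolated. It contains $v$ and $w$. Let $u$ be obtained from $v$ by adding $K$ to $x_i$ and $b$ only. We claim that $u\in\mathfrak a(Z)$.

The valuation $u$ satisfies the following entries of $Z$:

- those that do not involve $g$, because there it agrees with $w$;
- those that involve neither $x_i$ nor $b$, because there it agrees with $v$;
- the entries $(g,x_i)$ and $(g,b)$, because these differences are smaller in $u$ than in $v$.

Only $(x_i,g)$ and $(b,g)$ remain, and we show that both are dropped. For the first, $c_Z(x_i,g)\ge v(x_i)-v(g)=m+1>L(x_i)$. For the second, $c_Z(b,g)\ge v(b)-v(g)=1$, which suffices if $L(b)=0$.

Otherwise $\mathfrak a$ is plus and $L(b)=1\le U(b)$. The fast run has $b\le1$ just after T4 and just after T5. By Lemma 1.1(b), the constraint $g-b\le0$ survives the extrapolation after T4, and then $g-b\le-1$ survives the one after T5. The guard of T6 now gives $\mathrm{low}_Z(b)\ge2>L(b)$. So $(b,g)$ is dropped in this case too, and the claim follows.

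No later guard on the path mentions $x_i$ or $b$. We can therefore continue from $u$ with the delays of $\rho$, and the valuations reached lie in the corresponding abstract zones. All of them satisfy $y_l-x_i=N_i+d_l-K$. ∎

**Theorem 2.5.** *Let $S$ be a nonempty set of standard extrapolations that is closed under coarsening. For all $n\ge1$ and $k\ge2$ there is a timed automaton $\mathcal A$ with $4n+2$ clocks, $O(n^2k)$ states and transitions, and constants $O(n^5k)$, with the following properties.*

1. *$ZG(\mathcal A)$ has one node per state, and $ZG^{\mathfrak a}(\mathcal A)=ZG(\mathcal A)$ for every standard extrapolation $\mathfrak a\notin S$.*
2. *For every $\mathfrak a\in S$, the graph $ZG^{\mathfrak a}(\mathcal A)$ is a tree with $k^{n^2}$ leaves, all in the same state. Any two distinct nodes with the same state have incomparable zones.*

*Proof.* Take $\mathcal A^{\alpha,\beta}_{n,k}$ with $(\alpha,\beta)$ given by the table. Item 1 follows from Lemmas 2.2 and 2.3.

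For item 2, consider distinct paths $\pi$ and $\pi'$ to the same state. In some block $j$ of some round they take different branches, say $e$ and $e'$ with $e<e'$. Since $d_{2j}(e)<d_{2j}(e')$, Lemma 2.4 gives $Z^{\mathfrak a}_\pi\not\subseteq Z^{\mathfrak a}_{\pi'}$. Since $d_{2j-1}(e')<d_{2j-1}(e)$, it excludes the reverse inclusion as well. There are $k^{n^2}$ paths to the last state, and all are feasible by Lemma 2.1. ∎

The bound is tight up to a constant factor in the exponent. In any automaton with constants at most $W$, a standard extrapolation leaves at most $4W+3$ possibilities for each entry. So there are at most $(4W+3)^{|X|(|X|+1)}$ zones per state. For $k\ge n$ our automata have $W=O(k^6)$, and hence $k^{n^2}=W^{\Omega(|X|^2)}$.

## 3. Finding the smallest zone graph

The zones of Theorem 2.5 differ only in constraints that have no effect on future behaviour. We now remove such constraints in a canonical way. In this section, $L$ and $U$ are any bounds at least as large as those of the automaton.

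### 3.1. LU-simulation

Following [3], write $v\preccurlyeq v'$ if, for every clock $z$,

$$v'(z)<v(z)\Rightarrow v'(z)>L(z)\qquad\text{and}\qquad v'(z)>v(z)\Rightarrow v(z)>U(z).$$

The abstraction $\mathfrak a_{\preccurlyeq LU}$ maps $Z$ to the possibly non-convex set

$${\downarrow}Z=\{v: v\preccurlyeq v'\text{ for some }v'\in Z\}.$$

We use three facts from [3].

- The relation $\preccurlyeq$ is a preorder.
- It is a simulation, so $\mathrm{Post}_t({\downarrow}Z)\subseteq{\downarrow}\mathrm{Post}_t(Z)$ for every transition $t$.
- $Z\subseteq\mathsf{Extra}_{LU}(Z)\subseteq\mathsf{Extra}^+_{LU}(Z)\subseteq{\downarrow}Z$.

Call an abstraction *admissible* if $Z\subseteq\mathfrak a(Z)\subseteq{\downarrow}Z$ for all $Z$. Larger bounds give a smaller closure. So the identity and all four standard extrapolations are admissible for the bounds of the automaton.

For a finite entry $(z,z')$ of $Z$, define its *threshold*

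$$\theta_Z(z,z')=\min\bigl(U(z'),\ L(z)-c_Z(z,z')\bigr).$$

**Lemma 3.1** (cf. [10])**.** *A valuation $v$ lies outside ${\downarrow}Z$ if and only if it violates some entry $(z,z')$ of $Z$ for which $v(z')\le\theta_Z(z,z')$.*

*Proof.* The condition $v\preccurlyeq u$ is a conjunction of bounds on single clocks of $u$.

- The lower bound on $z$ is $u(z)\ge v(z)$ if $v(z)\le L(z)$, and $u(z)>L(z)$ otherwise.
- The upper bound on $z'$ is $u(z')\le v(z')$ if $v(z')\le U(z')$, and is absent otherwise.

For $x_0$, these bounds say that $u(x_0)=0$. Add all the bounds to the entries of $Z$. The new edges are incident to $x_0$, so a simple cycle uses at most one new lower bound and one new upper bound. Because the entries are tightest, the rest of the cycle can be replaced by a single entry. The two bounds on one clock are consistent, since $v$ satisfies them.

Hence $v\notin{\downarrow}Z$ exactly when, for some $z\ne z'$, the lower bound on $z$ and the upper bound on $z'$ contradict the entry $(z,z')$. This requires $v(z')\le U(z')$. Assume this inequality, and let $c=c_Z(z,z')$.

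- If $v(z)\le L(z)$, there is a contradiction exactly when $v$ violates the entry. In that case $v(z')\le L(z)-c$ also holds.
- If $v(z)>L(z)$, there is a contradiction exactly when $v(z')\le L(z)-c$. In that case $v$ also violates the entry. ∎

### 3.2. A canonical extrapolation

**Definition 3.2.** The zone $\mathsf{Extra}^*_{LU}(Z)$, also written $Z^*$, is obtained from the entries of $Z$ by two rules.

- Drop a finite entry $(z,z')$ with $z\ne x_0$ if $Z\models z'>\theta_Z(z,z')$.
- Replace the entry $(x_0,z')$ by $z'>U(z')$ if $Z\models z'>U(z')$.

Each test inspects at most two entries. So, like the standard extrapolations, the operator takes $O(|X|^2)$ steps, followed by the usual normalisation of the matrix.

**Proposition 3.3.** *$Z^*$ is the greatest zone $Y$ with ${\downarrow}Y={\downarrow}Z$.*

*Proof.* Clearly $Z\subseteq Z^*$. To obtain ${\downarrow}Z^*={\downarrow}Z$, we show that $Z^*\subseteq{\downarrow}Z$.

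Let $v\in Z^*$ violate an entry $(z,z')$ of $Z$. By Lemma 3.1, we need $v(z')>\theta_Z(z,z')$. This is immediate if $v(z')>U(z')$. Otherwise the lower bound on $z'$ in $Z$ was not replaced, so $v$ satisfies it. Then $z\neq x_0$ and the violated entry was dropped, which means that $Z\models z'>\theta_Z(z,z')$. Since $v$ satisfies the tightest lower bound on $z'$ in $Z$, it satisfies this one too.

Now let $Y$ be a zone with ${\downarrow}Y={\downarrow}Z$, and let $v\in Y$. We show that $v\in Z^*$. The definition of $\preccurlyeq$ gives the following observation.

> (†) If one of $Y,Z$ contains a valuation $u$ with $u(z')\le U(z')$, then the other contains a valuation $u'$ with $u'(z')\le u(z')$.

Consider first an entry $(x_0,z')$. If it was replaced, then $Z\models z'>U(z')$, and (†) gives $v(z')>U(z')$. If it was kept, then $Z$ contains a valuation $u'$ with $u'(z')\le v(z')$, so $v$ satisfies the entry. Indeed, $u'$ exists by (†) when $v(z')\le U(z')$, and because $Z\not\models z'>U(z')$ otherwise.

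Consider next a kept finite entry $(z,z')$ with $z\ne x_0$, and suppose that $v$ violates it. Let $\theta=\theta_Z(z,z')$. Since the entry was kept, $Z$ is consistent with $z'\le\theta$. By (†), so is $Y$. The zone $Y$ is also consistent with the negation of the entry, as $v$ shows.

If $z'=x_0$, the constraint $z'\le\theta$ is simply true. Otherwise the two constraints are upper bounds on $z'-x_0$ and on $z'-z$. Their edges meet $z'$ in the same direction, so no simple cycle uses both. In either case $Y$ is consistent with their conjunction. By Lemma 3.1, $Y$ then contains a valuation outside ${\downarrow}Z$, a contradiction. ∎

Thus $Y^*=Z^*$ if and only if ${\downarrow}Y={\downarrow}Z$. In particular, the operator is idempotent and $\mathsf{Extra}^+_{LU}(Z)\subseteq Z^*$. Its range is finite, because $Z^*=(\mathsf{Extra}^+_{LU}(Z))^*$. We write $ZG^*(\mathcal A)$ for its graph.

**Theorem 3.4.** *For every timed automaton $\mathcal A$ and every admissible abstraction $\mathfrak a$ that maps zones to zones, the map $(q,Z)\mapsto(q,Z^*)$ sends the nodes and edges of $ZG^{\mathfrak a}(\mathcal A)$ onto those of $ZG^*(\mathcal A)$. The graph $ZG^*(\mathcal A)$ is isomorphic to the graph of $\mathfrak a_{\preccurlyeq LU}$, which is a quotient of the graph of every admissible abstraction. Moreover, $\mathsf{Extra}^*_{LU}$ is sound and complete.*

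*Proof.* By the simulation property, ${\downarrow}Y={\downarrow}Z$ implies ${\downarrow}\mathrm{Post}_t(Y)={\downarrow}\mathrm{Post}_t(Z)$. An admissible abstraction does not change the closure. So, by induction on $\pi$,

$${\downarrow}Z^{\mathfrak a}_\pi={\downarrow}Z_\pi$$

for every admissible $\mathfrak a$. This includes $\mathsf{Extra}^*_{LU}$ and $\mathfrak a_{\preccurlyeq LU}$.

Hence all these graphs have the same transition sequences. The set reached by $\pi$ is ${\downarrow}Z_\pi$ in the graph of $\mathfrak a_{\preccurlyeq LU}$. By Proposition 3.3, it is $(Z_\pi)^*$ in $ZG^*(\mathcal A)$, and each of these two sets determines the other. This gives the quotient maps and the isomorphism.

Soundness and completeness follow because $ZG^*(\mathcal A)$ has the same finite and infinite transition sequences as the exact graph, and hence as the graph of any standard extrapolation. ∎

In particular, on the automata of Theorem 2.5, the graph $ZG^*(\mathcal A)$ has one node per state. Also, $\mathsf{Extra}^*$ with larger bounds is admissible for smaller ones. So for this operator, lowering the bounds towards those of the automaton never enlarges the graph.

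## 4. Zeno-related problems on the smallest graph

Let $L,U$ again be the bounds of the automaton. A clock $x$ is *relevant* if some guard contains $x\le0$ or $x=0$. The weak bounds of [7] are defined as follows.

- $\bar L$ raises $L(x)$ from $-\infty$ to $0$ for relevant clocks.
- $\bar U$ raises $U(x)$ from $-\infty$ to $1$ for clocks with $L(x)\ge1$.

We also consider $\hat U$, where $\hat U(x)=\max(U(x),1)$ if $L(x)\ge1$, and $\hat U(x)=U(x)$ otherwise. It differs from $\bar U$ only on clocks with $U(x)=0$.

We use three results of [7] on sound and complete finite abstractions.

- **(H1)** Both problems are in NP. The proofs in [7, Sections 3.3 and 4.2] are stated for the $LU$-extrapolations, but use only soundness and completeness.
- **(H2)** $\mathsf{NZP}^{\mathfrak a}$ is polynomial if $\mathfrak a$ *weakly preserves orders*. This means that $Z\models x\le y$ implies $\mathfrak a(Z)\models x\le y$ for all relevant clocks $x,y$ that can be zero in $Z$ [7, Section 3.3]. The proof uses that each reachable abstract zone totally orders its relevant clocks that can be zero, so we check this as well.
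- **(H3)** $\mathsf{ZP}^{\mathfrak a}$ is polynomial if $\mathfrak a$ is *lift-safe*. This means that $Z\models x\ge1$ implies $\mathfrak a(Z)\models x\ge1$ for all clocks with $L(x)\ge1$ [7, Section 4.2].

### 4.1. Polynomial cases

**Theorem 4.1.** *Non-Zenoness is decidable in polynomial time given the automaton and its graph for $\mathsf{Extra}^*_{\bar LU}$. Zenoness is decidable in polynomial time given the automaton and its graph for $\mathsf{Extra}^*_{L\hat U}$.*

*Proof.* Take the bounds $\bar L,U$. Both are nonnegative on relevant clocks. Let $x,y$ be relevant clocks that can be zero in $Z$, with $Z\models x\le y$. Then $\theta_Z(x,y)\ge0$. Since $y$ can be zero, the entry $(x,y)$ is kept. So the operator weakly preserves orders.

A relevant clock can be zero in $Z^*$ exactly when it can be zero in $Z$. Every reachable abstract zone has the form $(Z_\pi)^*$, and $Z_\pi$ orders all clocks by their last resets. So these abstract zones have the required total order, and (H2) applies.

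Now take the bounds $L,\hat U$, and suppose that $L(x)\ge1$ and $Z\models x\ge1$. The lower bound on $x$ is either kept or replaced by $x>\hat U(x)\ge1$. So (H3) applies. ∎

By Theorem 3.4, these two graphs are never larger than those of the $M$-extrapolations, or those of the standard operators with the same weak bounds. The automaton $\mathcal A^{0,0}_{n,k}$ has $L=U\ge0$, so weakening changes none of its bounds. On it, every extrapolation considered in [7] gives at least $k^{n^2}$ nodes, while the graphs of Theorem 4.1 have $O(n^2k)$ nodes.

### 4.2. NP-complete cases

**Theorem 4.2.** *Both problems are NP-complete for $\mathsf{Extra}^*_{LU}$. Zenoness remains NP-complete for $\mathsf{Extra}^*_{L\bar U}$.*

*Proof.* Membership is (H1). The two reductions of [7] produce automata whose $\mathsf{Extra}_{LU}$ graph has one node per state. By Theorem 3.4, the same holds for $\mathsf{Extra}^*_{LU}$. This proves the first statement.

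For the second, we modify the automaton that [7, Section 4.1] builds from a 3CNF formula $\varphi$. That automaton has a clock $x_\lambda$ for each literal $\lambda$, and its states form a cycle. For each variable $p$, it resets either $x_p$ or $x_{\neg p}$. Then, for each clause, it selects a literal $\lambda$ of the clause and checks $x_{\neg\lambda}\ge1$. It has a Zeno run if and only if $\varphi$ is satisfiable.

We make two changes.

- Add a clock $z$. Every transition of the cycle now also checks $z>0$ and resets $z$.
- Add a transition with guard $\bigwedge_\lambda x_\lambda\le0$ from the initial state to a new state without outgoing transitions.

A Zeno run of the new automaton gives one of the old automaton. Conversely, all guards on the cycle are lower bounds. So adding $2^{-i}$ to the $i$-th delay of an old Zeno run gives a new one.

Now $U(x_\lambda)=0$, $L(z)=0$ and $U(z)=-\infty$, so $\bar U=U$. Let $\pi$ end with a transition $t$ of the cycle. We compute $(Z_\pi)^*$ by grouping the entries according to their second component.

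- The entries $(\cdot,x_0)$ are infinite. The entries $(\cdot,z)$ become trivial, because $U(z)=-\infty$.
- Suppose that $t$ does not reset $x_\lambda$. The delay before $t$ is positive, so $Z_\pi\models x_\lambda>0=U(x_\lambda)$. The entries $(\cdot,x_\lambda)$ therefore reduce to $x_\lambda>0$.
- Suppose that $t$ resets $x_\lambda$. It resets no other literal clock, and the delay before it is unbounded. So the only finite entries $(\cdot,x_\lambda)$ are $x_\lambda\ge0$ and $z\le x_\lambda$, and both are kept.

Thus $(Z_\pi)^*$ depends only on $t$. The new transition is enabled only at the initial node, since some literal clock is positive at every other node of the cycle. So the graph has at most one node per transition, besides the initial node. It can be built in polynomial time, which completes the reduction. ∎

Clocks with $U(x)=0$ and $L(x)\ge1$ also call for a small correction to [7, Section 4.3]. On such a clock, $\mathsf{Extra}_{L\bar U}$ turns $x\ge1$ into $x>0$. So it is not lift-safe, contrary to what is stated there. Using $\hat U$ repairs this. We do not claim hardness for $\mathsf{Extra}_{L\bar U}$ itself.

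## 5. Discussion on the example

### 5.1. Inclusion tests

Reachability algorithms discard a node whose zone is included in another zone with the same state. By Theorem 2.5, no such inclusion occurs. So a full exploration visits the whole tree, in every search order.

For $k=n$ the tree has $n^{n^2}$ leaves, whereas the region graph [1] has only $2^{O(n\log n)}$ nodes. Algorithms that store exact zones and compare them by simulation [10] are not affected by the example.

### 5.2. State-dependent bounds

Static guard analysis [2] computes bounds for each state, using only the guards that can be reached before the clock is reset. This does not help on $\mathcal A^{0,0}_{n,k}$. For that automaton, the proof of Lemma 2.4 needs only the following facts about the bounds:

- $L(x_i)=m$ after T1 of round $i$;
- $U(y_l)=W$ after the prologue;
- $U(h_j)\ge2$ between T2 and choice $j$, where the fast run has $h_j\le2$;
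- $L(b)\le0$.

All four hold for the state-dependent bounds. So item 2 of Theorem 2.5 holds with these bounds too.

## 6. Conclusion

The inclusion order between the standard extrapolations gives no guarantee on the sizes of their graphs. A coarser operator can turn one zone per state into $W^{\Omega(|X|^2)}$ zones. The graphs used by the Zeno-detection algorithms of [7] can therefore be larger than necessary by a factor of this order. The extrapolation $\mathsf{Extra}^*$ removes this loss, and no admissible abstraction for the same bounds has a smaller graph. On that graph the bounds $\bar L$ suffice for polynomial non-Zenoness. For Zenoness, $\hat U$ suffices and $\bar U$ does not, unless P = NP.

Our example needs a growing number of clocks. We do not know whether a blow-up exponential in the size of the automaton is possible with a fixed number of clocks and binary constants. We have also not measured how often the phenomenon occurs in practical models.
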